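# A Short Proof of the Existence of Search Directions for the SDP and the Monotone SDLCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shida, Shindoh and Kojima described five kinds of interior-point search directions at a positive definite pair $(X,Y)$. Each is the unique common point of a maximal monotone affine subspace and a strictly and maximal antitone one. For the Alizadeh–Haeberly–Overton direction they assume that $XY+YX$ is positive semidefinite. We derive their theorem for all five kinds from one inner-product identity and a five-line table, without computing the dimension of any monotone subspace. For one kind the centering parameter must be positive. The original statement omits this condition and is false without it.

**Key words** Interior-Point Algorithm, Search Direction, Semidefinite Program, Semidefinite Linear Complementarity Problem, Maximal Monotonicity

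## 1. Introduction.

An interior-point method for the SDP (semidefinite program) or the monotone SDLCP (semidefinite linear complementarity problem) computes its step from a feasibility condition and a linear substitute for the centering equation $XY=\mu I$. Different substitutes give different search directions [1, 5, 6, 8, 10]. Shida, Shindoh and Kojima [11, Theorem 3.1] treated five of them. Under the hypotheses recalled in Section 3, each substitute defines a strictly and maximal antitone affine subspace, and this subspace meets the maximal monotone feasibility subspace exactly once.

Their proof rests on the *dimension theorem*: a monotone affine subspace of $\mathcal H\times\mathcal H$ is maximal if and only if its dimension is $\dim\mathcal H$ (see also [2, 4]). They convert the five equations to Kronecker form and handle them in three separate arguments. Todd, Toh and Tütüncü [13] gave a positive definiteness criterion for unique solvability in the SDP. Monteiro and Zanjácomo [9] and Tunçel and Wolkowicz [14] found further conditions for the Alizadeh–Haeberly–Overton direction.

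This note gives a shorter proof by reversing the order of the argument. In [11], the antitone subspace is first shown to be maximal, and existence is deduced from that. We prove existence first, from the identity that also gives strict antitonicity. Maximality is then a special case of existence. Neither half of the dimension theorem is needed, and one argument serves all five kinds of directions.

Section 2 contains the only lemma. Section 3 states and proves the theorem. Section 4 compares the proof with earlier ones and records the sources of its ingredients.

## 2. Basic Lemma.

Let $\mathcal H$ be a finite dimensional real inner product space. A set $\mathcal G\subset\mathcal H\times\mathcal H$ is *monotone* if $x\cdot y\ge 0$ whenever $(x,y)$ is the difference of two distinct points of $\mathcal G$. It is *antitone* if all these products are nonpositive, and *strictly antitone* if they are all negative. A monotone (antitone) set is *maximal* if it lies in no larger monotone (antitone) set. Translations preserve these properties.

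Two facts follow at once from the definitions. First, if $\mathcal G$ is maximal monotone, then

$$\text{for every }(p,q)\text{ there is an }(x,y)\in\mathcal G\text{ with }(x-p)\cdot(y-q)\le 0. \tag{1}$$

For $(p,q)\notin\mathcal G$ this follows from maximality, and for $(p,q)\in\mathcal G$ we take $(x,y)=(p,q)$. Second, the diagonal $\{(t,t):t\in\mathcal H\}$ is maximal monotone. It is clearly monotone, and if $p\ne q$, then $t=(p+q)/2$ gives $(t-p)\cdot(t-q)<0$.

**Lemma 2.1.** *Let $A$ and $B$ be self-adjoint linear operators on $\mathcal H$ such that*

$$Aw\cdot Bw>0\quad\text{for every nonzero }w\in\mathcal H. \tag{2}$$

*Let $\mathcal E$ be a linear subspace of $\mathcal H$, let $\widetilde{\mathcal F}$ be a maximal monotone linear subspace of $\mathcal E^\perp\times\mathcal E^\perp$, and let $r\in\mathcal H$. Put*

$$\mathcal L=\{(x,y)\in\mathcal E\times\mathcal E:\ A(x+\tilde x)+B(y+\tilde y)=r\ \text{ for some }(\tilde x,\tilde y)\in\widetilde{\mathcal F}\}.$$

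(i) *$\mathcal L$ is strictly antitone.*

(ii) *$\mathcal L$ meets every maximal monotone affine subspace $\mathcal G$ of $\mathcal E\times\mathcal E$ in exactly one point.*

(iii) *$\mathcal L$ is a maximal antitone affine subspace of $\mathcal E\times\mathcal E$.*

When $\mathcal E=\mathcal H$, we have $\widetilde{\mathcal F}=\{(0,0)\}$, and $\mathcal L$ is the solution set of $Ax+By=r$.

*Proof:* Since $A$ and $B$ are self-adjoint, all $u,v,w\in\mathcal H$ satisfy

$$(u-Bw)\cdot(v-Aw)=u\cdot v-w\cdot(Au+Bv)+Aw\cdot Bw. \tag{3}$$

**Part (i).** Let $(x,y)\neq(0,0)$ be the difference of two points of $\mathcal L$. For some $(\tilde x,\tilde y)\in\widetilde{\mathcal F}$, the nonzero pair $(u,v)=(x+\tilde x,\,y+\tilde y)$ satisfies $Au+Bv=0$. By (2), $B$ is injective and hence invertible, so $u\ne0$. With $w=B^{-1}u$, the identity (3) gives

$$x\cdot y\ \le\ x\cdot y+\tilde x\cdot\tilde y\ =\ u\cdot v\ =\ -Aw\cdot Bw\ <\ 0 .$$

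**Part (ii).** By (i), the monotone set $\mathcal G$ contains at most one point of $\mathcal L$. Translating $\mathcal L$ within $\mathcal E\times\mathcal E$ only changes $r$, so for existence we may assume that $\mathcal G$ is a linear subspace. Then $u\cdot v\ge0$ for every $(u,v)\in\mathcal G+\widetilde{\mathcal F}$. We must show that $r$ lies in the linear subspace

$$\mathcal R=\{Au+Bv:\ (u,v)\in\mathcal G+\widetilde{\mathcal F}\}.$$

Let $w\perp\mathcal R$. Apply (1) to $\mathcal G$ and to $\widetilde{\mathcal F}$ at the components of $(Bw,Aw)$ in $\mathcal E\times\mathcal E$ and $\mathcal E^\perp\times\mathcal E^\perp$, respectively. Adding the two inequalities and using (3), we obtain a $(u,v)\in\mathcal G+\widetilde{\mathcal F}$ with

$$0\ \ge\ (u-Bw)\cdot(v-Aw)\ =\ u\cdot v+Aw\cdot Bw\ \ge\ Aw\cdot Bw .$$

Thus $w=0$ by (2), and $\mathcal R=\mathcal H$.

**Part (iii).** Let $(p,q)\in\mathcal E\times\mathcal E$. By (ii), applied to the translated diagonal $\{(p+t,q+t):t\in\mathcal E\}$, some point $(p+t,q+t)$ lies in $\mathcal L$. So $\mathcal L$ is nonempty, and it is affine because it is a projection of the solution set of a linear system. If $(p,q)\notin\mathcal L$, then $t\cdot t>0$, so $\mathcal L\cup\{(p,q)\}$ is not antitone. ∎

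## 3. Main Results.

Write $\mathcal M$ for the space of real $n\times n$ matrices, with inner product $U\bullet V=\operatorname{Tr}U^TV$ and norm $\|\cdot\|_F$. The symmetric matrices form a subspace $\mathcal S$, whose orthogonal complement $\widetilde{\mathcal S}$ consists of the skew-symmetric matrices. The positive semidefinite and positive definite members of $\mathcal S$ form the cones $\mathcal S_+$ and $\mathcal S_{++}$.

For a maximal monotone affine subspace $\mathcal F$ of $\mathcal S\times\mathcal S$, the monotone SDLCP asks for a pair $(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)$ with $X\bullet Y=0$. The optimality conditions of a primal-dual pair of SDPs have this form [6].

Fix an iterate $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$, a number $\mu\ge0$, and a maximal monotone linear subspace $\widetilde{\mathcal F}$ of $\widetilde{\mathcal S}\times\widetilde{\mathcal S}$. Put $S=X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}\in\mathcal S_{++}$. We write $(U,V)$ for a step $(dX,dY)$. The steps that lead into $\mathcal F$ form the set

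$$\mathcal G=\{(U,V)\in\mathcal S\times\mathcal S:\ (X+U,Y+V)\in\mathcal F\}.$$

Let $\mathcal L_i$ be the set of $(U,V)\in\mathcal S\times\mathcal S$ satisfying the $i$th condition below.

$$
\begin{array}{ll}
\mathcal L_1: & S^{-1}US^{-1}+V=\mu X^{-1}-Y,\\[3pt]
\mathcal L_2: & X^{-1/2}(XV+UY)X^{1/2}+X^{1/2}(VX+YU)X^{-1/2}=2(\mu I-X^{1/2}YX^{1/2}),\\[3pt]
\mathcal L_3: & \mu X^{-1}UX^{-1}+V=\mu X^{-1}-Y,\\[3pt]
\mathcal L_4: & (U+\widetilde U)Y+X(V+\widetilde V)=\mu I-XY\ \text{ for some }(\widetilde U,\widetilde V)\in\widetilde{\mathcal F},\\[3pt]
\mathcal L_5: & UY+YU+XV+VX=2\mu I-(XY+YX).
\end{array}
$$

A search direction of the $i$th kind is a point of $\mathcal G\cap\mathcal L_i$. The first kind is due to Nesterov and Todd [10]. The second is the direction of [5, 6] in Monteiro's form [8], and the third appears in [1, 5]. The fourth is the Kojima–Shindoh–Hara family [6], and the fifth is the Alizadeh–Haeberly–Overton direction [1].

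**Theorem 3.1** (Shida, Shindoh and Kojima [11])**.** *Let $\mathcal F$, $\widetilde{\mathcal F}$, $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$ and $\mu\ge0$ be as above.*

(i) *The affine subspace $\mathcal G$ is maximal monotone in $\mathcal S\times\mathcal S$.*

(ii) *Let $i\in\{1,2,3,4\}$, with $\mu>0$ if $i=3$. Then $\mathcal L_i$ is a strictly and maximal antitone affine subspace of $\mathcal S\times\mathcal S$, and it meets $\mathcal G$ in exactly one point.*

(iii) *The same conclusions hold for $\mathcal L_5$ if $XY+YX\in\mathcal S_+$.*

**Remark 3.2.** The statement in [11] also admits $i=3$ with $\mu=0$, but that case is false. There $\mathcal L_3=\mathcal S\times\{-Y\}$, which is not strictly antitone. Moreover, the maximal monotone subspace $\mathcal F=\mathcal S\times\{Y\}$ gives $\mathcal G=\mathcal S\times\{O\}$, which misses $\mathcal L_3$. Theorem 3.1 contains every other case of the original statement.

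*Proof of Theorem 3.1:* Assertion (i) holds because $\mathcal G$ is a translate of $\mathcal F$.

For $P,Q\in\mathcal S$, the operator $W\mapsto PWQ$ is self-adjoint on $\mathcal M$. If $P,Q\in\mathcal S_{++}$, then

$$W\bullet PWQ=\|P^{1/2}WQ^{1/2}\|_F^2>0\quad\text{for every nonzero }W\in\mathcal M. \tag{4}$$

Multiplying the equation of $\mathcal L_2$ by $X^{-1/2}$ on the left and on the right gives the equivalent equation

$$X^{-1}UY+YUX^{-1}+2V=2(\mu X^{-1}-Y).$$

Each $\mathcal L_i$ now has the form of $\mathcal L$ in Lemma 2.1, with $\mathcal E=\mathcal S$ and the following self-adjoint operators on $\mathcal H$.

| $i$ | $\mathcal H$ | $A(W)$ | $B(W)$ | $A(W)\bullet B(W)$ |
|---|---|---|---|---|
| 1 | $\mathcal S$ | $S^{-1}WS^{-1}$ | $W$ | $W\bullet S^{-1}WS^{-1}$ |
| 2 | $\mathcal S$ | $X^{-1}WY+YWX^{-1}$ | $2W$ | $4\,W\bullet X^{-1}WY$ |
| 3 | $\mathcal S$ | $\mu X^{-1}WX^{-1}$ | $W$ | $\mu\,W\bullet X^{-1}WX^{-1}$ |
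| 4 | $\mathcal M$ | $WY$ | $XW$ | $W\bullet XWY$ |
| 5 | $\mathcal S$ | $WY+YW$ | $XW+WX$ | $2\,W\bullet XWY+\operatorname{Tr}W(XY+YX)W$ |

The last entry comes from expanding $\operatorname{Tr}[(WY+YW)(XW+WX)]$. Two of the four terms equal $\operatorname{Tr}WXWY$, and the other two are $\operatorname{Tr}WYXW$ and $\operatorname{Tr}WXYW$.

By (4), every entry of the last column is positive for nonzero $W\in\mathcal H$. Here row 3 uses $\mu>0$, and row 5 uses $XY+YX\in\mathcal S_+$. Hence (2) holds, and Lemma 2.1 gives (ii) and (iii). ∎

## 4. Concluding Remarks on Theorem 3.1.

**(A)** The following steps of the proof in [11] are no longer needed:

- both halves of the dimension theorem, including the construction of a maximal monotone extension;
- the direct-sum argument for the intersection of a monotone and an antitone subspace;
- the Kronecker forms of the five equations and the lemma on their eigenvalues;
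- the auxiliary subspace of $\mathcal M\times\mathcal M$ used to compute $\dim\mathcal L_4$;
- the check that solving the equation of $\mathcal L_5$ for $V$ yields a symmetric matrix.

No cited result takes their place. Lemma 2.1 uses only orthogonal decomposition and the invertibility of an injective operator on $\mathcal H$.

The other routes known to us either prove part of the theorem or still pass through the dimension theorem. The results of [9, 13, 14] concern unique solvability for the SDP. The familiar argument that a square system with trivial kernel is solvable needs the dimensions of $\mathcal F$ and $\widetilde{\mathcal F}$, and it leaves the maximality of $\mathcal L_i$ to be proved. Wang and Yao [15, Theorem 3.6], extending work of Crouzeix and Anaya, characterize the maximal monotonicity of $\{(x,y):Ax+By=0\}$ by the sign of $AB^T+BA^T$. Their proof uses both the dimension theorem and the Brezis–Browder theorem [3].

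**(B)** The ingredients of our proof have earlier sources.

- Condition (2) says that $B^{-1}A$ is positive definite, which is the criterion used in [11, 13].
- The substitution $U=XW+WX$, the trace computation in row 5, and the step that discards $\tilde x\cdot\tilde y$ in Part (i) are all in [11]. So is the use of $\mathcal G+\widetilde{\mathcal F}$ for the family of [6].
- Expanding (1) at a vector that annihilates the subspace is the standard proof of the easy half of the Brezis–Browder theorem. See Simons [12, inequality (4) and the proof of Corollary 5.4].
- Part (iii) is the elementary half of Minty's criterion [7], with a sign reversed.

The contribution of this note is to combine them in Lemma 2.1, where the single identity (3) gives strict antitonicity and existence, skew-symmetric variables included, and existence gives maximality.

**(C)** The SDLCP is often posed with a monotone affine subspace $\mathcal F$ of dimension $\dim\mathcal S$. Such an $\mathcal F$ satisfies the hypothesis of Theorem 3.1, by Minty's argument [7]. Indeed, two distinct pairs with the same sum differ by $(T,-T)$ for some $T\ne O$, so they cannot lie in one monotone set. Hence $(P,Q)\mapsto P+Q$ is injective on $\mathcal F$, and therefore maps $\mathcal F$ onto $\mathcal S$. Every pair outside $\mathcal F$ thus has the same sum as a pair in $\mathcal F$, and cannot be adjoined to it.
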